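# Limits of approximating MAX SAT by pruned search trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study approximation algorithms for MAX SAT that branch on both values of a variable and cut a branch only on the strength of an upper bound checkable in polynomial time. Assume NP ≠ coNP, and let $7/8<\rho\le 1$ and $0<\beta<1-(7(1-\rho)/\rho)^{1/3}$. We prove that, whatever its branching and bounding rules, such an algorithm with ratio $\rho$ cannot cut any branch within depth $\beta n$ on some MAX 3-SAT instances with $n$ variables and $O(n)$ clauses. It therefore needs more than $2^{\beta n}$ leaves. For $\rho$ close to 1, this bound on the depth of the first cut is optimal. We also show that $2^{(1-\Omega(\sqrt{1-\rho}))n}$ leaves suffice for every MAX SAT instance.

## 1 Introduction

A natural way to get past the polynomial inapproximability of MAX SAT is to develop part of a search tree and to finish each branch in polynomial time. This approach was taken by Dantsin et al. [8] and extended by Escoffier, Paschos and Tourniaire [11]. From a polynomial $\alpha$-approximation, the latter obtain ratio $\rho$ with trees of depth $n(\rho-\alpha)/(1-\alpha)$. They also prune search trees approximately in order to lower the running time as a function of the number $m$ of clauses. Later work obtained ratio $1-\varepsilon$ in time $2^{(1-\tilde\Omega(\varepsilon^{1/3}))n}$ by algebraic methods [1], and improved the polynomial-space bound for short clauses [5].

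This paper asks how far such trees can be shortened by a better choice of branching variables and a better polynomial algorithm at the leaves. Some restriction on the algorithm appears necessary, since subexponential algorithms were reported in 2026 for MAX 3-SAT with $O(n)$ clauses (see [18, Proposition 3.11]). We require that every cut be justified by a polynomially checkable bound on the branch being cut. Put
$$\beta^*(\rho)=1-\left(\frac{7(1-\rho)}{\rho}\right)^{1/3}.$$
We prove that, unless NP = coNP, for every $\beta<\beta^*(\rho)$ there are MAX 3-SAT instances on which *no* node of depth at most $\beta n$ can be cut. The function $\beta^*$ vanishes at the polynomial threshold $7/8$ and tends to 1 with $\rho$. It is always at least $8/21$ of the exponent that [11, Theorem 5] gives for MAX 3-SAT.

The earlier lower bounds known to us fix the kind of reasoning allowed. Bounds close to $2^n$ are known for refuting $k$-CNF formulas, with $k$ large, by tree-like or regular resolution [4, 19]. Exponential bounds are known for branch-and-bound with linear relaxations [9], and nearly exponential ones for semidefinite relaxations of constraint satisfaction problems [17]. Those results are unconditional. Ours is conditional, but it covers all polynomial bounding rules at once, uses clauses of length three, and gives an explicit exponent for each ratio.

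Section 2 defines the model and says which algorithms of [11] it contains. In Section 3 we strengthen Håstad's theorem [14] so that, in the negative case, every set holding a fraction $\delta$ of the variables contains a fraction at least about $\delta^3$ of the equations. Section 4 derives the lower bound. Section 5 gives two senses in which $\beta^*$ is exact, and a general upper bound. Section 6 discusses the scope of the results and treats MIN SAT.

## 2 Preliminaries and notations

A formula $F$ is a set of $m$ nonempty clauses on $n$ variables, no clause containing a variable twice. It is an *E3-formula* if all its clauses have three literals. Truth values are written $\pm1$. For a partial assignment $\sigma$, let $\mathrm{opt}(F,\sigma)$ be the largest number of clauses of $F$ satisfied by an extension of $\sigma$, and let $\mathrm{opt}(F)=\mathrm{opt}(F,\emptyset)$. Variables not assigned by $\sigma$ are *free*. Parameters such as $\rho,\beta,\eta$ are rational constants.

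**Definition 1.** A *bounding procedure* is a polynomial time algorithm that reads $F$, $\sigma$, an integer $t$ and a certificate of polynomial length, and accepts only if $\mathrm{opt}(F,\sigma)\le t$. The partial assignment $\sigma$ is *$\rho$-closed* if the procedure accepts for some certificate and some $t\le\mathrm{opt}(F)/\rho$. A *$\rho$-tree* is a search tree whose internal nodes branch on both values of a free variable and whose leaves are all $\rho$-closed.

The choice of the tree, the search for certificates and the knowledge of $\mathrm{opt}(F)$ cost nothing in this model. Allowing an arbitrary polynomial algorithm at the leaves is an idea familiar from the study of backdoor sets [21].

Algorithms 1 and 4 of [11] build $\rho$-trees, as does the algorithm of [8] in the form described in [11, Section 2]. Their two reduction rules remove a variable by maximizing over its value. These rules stay exact whatever is assigned later, so we may regard the removed variable as free. The certificate lists the steps leading to the leaf. The bound $t$ counts discarded clauses as satisfied, and divides by $\alpha$ the result of any call to the (deterministic) $\alpha$-approximation. In each case the leaf yields an assignment satisfying at least $\rho t$ clauses.

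Algorithm 6 of [11] builds several complete trees of depth about $(1-\delta)n$ and averages over them. It need not close all its leaves, so only our statement about individual nodes applies to it. Its analysis finds a leaf that already satisfies $\lambda\ge(1-\delta)\,\mathrm{opt}(F)$ clauses. There the $\alpha$-approximation certifies a bound of at most $\lambda+(\mathrm{opt}(F)-\lambda)/\alpha$. With $\alpha=7/8$, the polynomial ratio for MAX 3-SAT [15, 22], this leaf is $7/(7+\delta)$-closed. We shall see that, unless NP = coNP, no choice of leaf and of bounding procedure guarantees more than $7/(7+\delta^3)$.

For an E3-formula $F$, write the fraction of clauses satisfied by $x$ as $(7+P_F(x))/8$. The polynomial $P_F$ is multilinear, of degree at most 3 and of mean zero. Each clause contributes $\pm1/m$ to one of its cubic coefficients. We call $F$ *$\eta$-flat* if $|P_F|\le\eta$ on $\{\pm1\}^n$.

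A *system* $S$ is a multiset of equations $x_ix_jx_k=b$, with $i,j,k$ distinct and $b=\pm1$. Averaging over its equations, put
$$P_S(x)=\mathbb E[b\,x_ix_jx_k],\qquad Q_S(h)=\mathbb E[h_ih_jh_k].$$
We call $S$ *$\eta$-flat* if $|P_S|\le\eta$ on $\{\pm1\}^n$. We call it *$\eta$-dense* if $Q_S(\mathbf 1_H)\ge(|H|/n)^3-\eta$ for every set $H$ of variables. By independent rounding and convexity, these properties imply respectively

(1) $\quad|P_S(x)|\le\eta$ for $x\in[-1,1]^n$, $\qquad Q_S(h)\ge\bar h^{\,3}-\eta$ for $h\in[0,1]^n$,

where $\bar h$ is the mean of the coordinates of $h$.

Suppose that no two equations of $S$ have the same three variables. Replace each equation by the four clauses that forbid its violating assignments. A violated equation falsifies exactly one of them, so the resulting E3-formula $F_S$ satisfies $P_{F_S}=P_S$.

We use two known results.

**Fact 1** (Label Cover [3, 20]). *An instance consists of a bipartite multigraph $(U,W,E)$, regular on each side, and maps $\pi_e:\Sigma\to\Sigma$. A labeling $\ell$ satisfies $e=(u,w)$ if $\ell(u)=\pi_e(\ell(w))$. For every $s>0$ there are a finite $\Sigma$ and a polynomial reduction from SAT with the following properties. For a satisfiable input, some labeling satisfies all edges. For an unsatisfiable input, every labeling satisfies at most a fraction $s$ of them.*

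The alphabet $\Sigma$ can be enlarged at will by duplicating labels.

**Fact 2** (Grothendieck's inequality, see [2]). *For a rational matrix $M$, let $\|M\|$ be the maximum of $y^{\mathsf T}Mz$ over sign vectors $y,z$. Semidefinite programming gives, in deterministic polynomial time, a number $\nu(M)$ with $\|M\|\le\nu(M)\le2\|M\|$.*

## 3 Spreading the equations

Fixing a few variables of a regular hard instance changes few clauses, so the instance stays hard. This argument fails once most variables are fixed, because the free ones may contain no equation at all. We exclude this possibility in the strongest form.

**Theorem 1.** *For every $\eta>0$ there is a polynomial reduction that maps an instance $\varphi$ of SAT to a system $S$ such that:*

*i) if $\varphi$ is satisfiable, some assignment violates at most a fraction $\eta$ of the equations of $S$;*

*ii) otherwise, $S$ is $\eta$-flat and $\eta$-dense.*

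The density cannot be improved, since a random set of $\delta n$ variables contains on average at most a fraction $\delta^3$ of the equations.

The proof runs Håstad's test [14] on the layered Label Cover of Dinur et al. [10]. The two layers are chosen at a random scale, a device familiar from ordering problems [13]. A related property of the queries was obtained by Khot [16] through a reduction that is not polynomial.

### 3.1 Choosing two layers

Let $L=2^d$. Choose $r$ uniformly in $\{0,\dots,d-1\}$. Cut $\{1,\dots,L\}$ into $2^r$ equal intervals and choose one of them, $I$, uniformly. Finally choose $i$ in the left half of $I$ and $j$ in its right half, uniformly and independently. Thus $i<j$.

**Lemma 1.** *For every $a\in[0,1]^L$ we have $\mathbb E[a_ia_j^2]\ge\bar a^{\,3}-3/(2\sqrt d)$.*

*Proof.* Take a uniform point of $\{1,\dots,L\}$, and let $Z_r$ be the mean of $a$ on the interval of level $r$ that contains it. Then $Z_0,\dots,Z_d$ is a martingale in $[0,1]$, so $\sum_{r<d}\mathbb E(Z_{r+1}-Z_r)^2\le1/4$.

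Denote by $Z-\Delta$ and $Z+\Delta$ the means of $a$ on the left and right halves of $I$. Then $\mathbb EZ=\bar a$, and the inequality above gives $\mathbb E\Delta^2\le1/(4d)$. Given $I$,
$$\mathbb E[a_ia_j^2\mid I]\ge(Z-\Delta)(Z+\Delta)^2\ge Z^3-3|\Delta|,$$
because all factors lie in $[0,1]$. We conclude with $\mathbb EZ^3\ge\bar a^{\,3}$ and $\mathbb E|\Delta|\le1/(2\sqrt d)$. □

### 3.2 Building the system

*Proof of Theorem 1.* Let $\tau\le\min(\eta,1)/4$ be the inverse of an integer, and take $d\ge9/(4\tau^2)$. Apply Fact 1 with $s=\tau^4$, with $\Sigma$ so large that $2(1-\tau)^{|\Sigma|}\le\tau$.

*Layers.* For $1\le i\le L$ let $V_i=W^i\times U^{L-i}$. The vertices of every layer take their labels in $\Lambda=\Sigma^L$. A sequence $\omega=(e_1,\dots,e_L)$ of edges $e_k=(u_k,w_k)$ determines one vertex in each layer,
$$v_i(\omega)=(w_1,\dots,w_i,u_{i+1},\dots,u_L).$$
By regularity, $v_i(\omega)$ is uniform in $V_i$ when $\omega$ is uniform in $E^L$. For $i<j$, let $\pi=\pi_{\omega,i,j}:\Lambda\to\Lambda$ apply $\pi_{e_k}$ in the coordinates $i<k\le j$ and the identity in the others.

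If $\varphi$ is satisfiable, labeling coordinatewise gives $\ell(v_i(\omega))=\pi(\ell(v_j(\omega)))$ for all $\omega$ and $i<j$. If it is not, then for every labeling $\ell$ of the layers and all $i<j$,

(2) $\quad\Pr_\omega\big[\ell(v_i(\omega))=\pi(\ell(v_j(\omega)))\big]\le s.$

Indeed, once all the edges other than $e_j$ are fixed, $v_i(\omega)$ depends only on $u_j$, and $v_j(\omega)$ only on $w_j$. The $j$-th coordinates of their labels then form a labeling of the original instance.

*Equations.* For each vertex $v$ and each pair $\{y,-y\}$ of points of $\{\pm1\}^\Lambda$, create one variable and fix a representative of the pair. An assignment is then a family of odd functions $g_v:\{\pm1\}^\Lambda\to\{\pm1\}$.

Draw $\omega$ uniformly and, independently, $(i,j)$ as in Section 3.1. Put $u=v_i(\omega)$ and $v=v_j(\omega)$. Draw $x,y\in\{\pm1\}^\Lambda$ uniformly, and draw $\xi\in\{\pm1\}^\Lambda$ with independent coordinates equal to $-1$ with probability $\tau$. Let $z$ be the coordinatewise product $(x\circ\pi)\,y\,\xi$, and write the equation
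$$g_u(x)\,g_v(y)\,g_v(z)=1.$$

We make two adjustments. First, we replace each variable of layer $i$ by $\prod_{k\ne i}|V_k|$ copies, so that all layers have equally many variables. The equation uses an independent uniform copy of each of its three variables. Second, we discard the outcomes with $z=\pm y$, so that the three variables are distinct. These outcomes have probability at most $2(1-\tau)^{|\Lambda|}\le\tau$. Discarding them changes the expectation of any quantity in $[-1,1]$ by at most $2\tau$.

All these choices can be made from a uniform sample space of polynomial size. The system $S$ has one equation for each remaining outcome.

If $\varphi$ is satisfiable, set $g_v(y)=y_{\ell(v)}$ on all copies. Before discarding, an equation fails with probability $\tau$. This proves i).

*The unsatisfiable case.* Consider any family of functions $f_v:\{\pm1\}^\Lambda\to[-1,1]$. For $A\subseteq\Lambda$, let $\pi_2(A)$ be the set of labels with an odd number of preimages in $A$. Fourier expansion gives

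(3) $\quad\displaystyle\mathbb E_{x,y,\xi}\,[f_u(x)f_v(y)f_v(z)]=\sum_{A\subseteq\Lambda}\hat f_u(\pi_2(A))\,\hat f_v(A)^2\,(1-2\tau)^{|A|}.$

Let $R$ be the sum of the terms with $\pi_2(A)\ne\emptyset$. We have $\sum_A\hat f_v(A)^2\le1$ and $(1-2\tau)^{|A|}\le1/(2\tau|A|)$. So, by the Cauchy–Schwarz inequality,
$$R^2\le\frac1{4\tau^2}\sum_{\pi_2(A)\ne\emptyset}\frac{\hat f_u(\pi_2(A))^2\,\hat f_v(A)^2}{|A|}.$$

Let every vertex $v'$ independently pick a nonempty set $A$ with probability $\hat f_{v'}(A)^2$, and then a uniform label in $A$. With the remaining probability it takes an arbitrary label. If $v$ picks $A$ and $u$ picks $\pi_2(A)$, their labels agree under $\pi$ with probability at least $1/|A|$. By (2), the last sum therefore has expectation at most $s$ over $\omega,i,j$. Hence
$$\mathbb E|R|\le\sqrt s/(2\tau)=\tau/2.$$

Given an assignment of $S$, average it over the copies of each variable to obtain odd functions $f_v$. As $\hat f_u(\emptyset)=0$, the right side of (3) equals $R$. Thus $|P_S|\le\tau/2+2\tau\le\eta$.

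Given a set $H$ of variables of $S$, let $f_v(y)$ be the fraction of the copies of the variable $(v,\{y,-y\})$ that lie in $H$. Now $\hat f_u(\emptyset)\ge0$, so all the terms of (3) outside $R$ are nonnegative. Keep only the term $A=\emptyset$. It equals $a_i(\omega)a_j(\omega)^2$, where $a_k(\omega)$ is the mean of $f_{v_k(\omega)}$. The layers have equal sizes and $v_k(\omega)$ is uniform, so $\mathbb E_\omega\bar a(\omega)=|H|/n$. Apply Lemma 1 for each $\omega$, and then convexity:
$$Q_S(\mathbf 1_H)\ge\mathbb E_\omega\big[\bar a(\omega)^3\big]-\tau-\frac\tau2-2\tau\ge\left(\frac{|H|}{n}\right)^3-\eta .$$
This proves ii). □

### 3.3 Thinning the system

Let $S$ have $n_0$ variables and $m_0$ equations, and put $D=\lceil4/\eta^2\rceil$. A *$k$-lift* of $S$ has $km_0$ copies of each variable. It replaces each equation by $kDn_0$ equations, each obtained by substituting copies for the three variables. We require that no two of its equations have the same three variables. A $k$-lift thus has $n=km_0n_0$ variables and $Dn$ equations.

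**Lemma 2.** *If $S$ is $\eta$-flat and $\eta$-dense and $k\ge D^2n_0^2$, then some $k$-lift of $S$ is $2\eta$-flat and $2\eta$-dense.*

*Proof.* Choose all the copies uniformly and independently, and call the result $S'$. Two equations receive the same three variables with total probability at most $\binom{Dn}2(km_0)^{-3}\le1/2$.

Fix an assignment $x$ and a set $H$ of variables of $S'$. Applying (1) to the averages over copies gives $|\mathbb EP_{S'}(x)|\le\eta$ and $\mathbb EQ_{S'}(\mathbf 1_H)\ge(|H|/n)^3-\eta$. Both quantities are means of $Dn$ independent terms. By Hoeffding's inequality, $P_{S'}(x)$ deviates from its expectation by more than $\eta$ with probability at most $2e^{-2n}$. Likewise $Q_{S'}(\mathbf 1_H)$ falls short by more than $\eta$ with probability at most $e^{-2n}$. Since $3\cdot2^ne^{-2n}<1/2$ for $n\ge2$, some choice avoids all these events. □

## 4 Fixing the variables

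After variables are fixed, the equations that contain some of them leave terms of degree at most 2. These terms could cancel what a good assignment gains on the free equations. We show that on flat instances they are *certifiably* small, whichever variables and values were chosen. Feige [12] disposes of quadratic terms in a similar way for random formulas.

Let $F$ be an E3-formula and $\sigma$ a partial assignment with set $H$ of free variables. Decompose
$$p(y)=P_F(\sigma,y)=p_0+p_1(y)+p_2(y)+p_3(y)$$
into homogeneous parts. Write $p_2(y)=y^{\mathsf T}My$, with $M$ symmetric and zero on the diagonal. Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients, and put
$$\mathrm{low}(\sigma)=\|p_1\|_1+\nu(M).$$
This number is computable in polynomial time, and $|p_1+p_2|\le\mathrm{low}(\sigma)$ on $\{\pm1\}^H$.

**Lemma 3.** *If the values of $p$ on $\{\pm1\}^H$ lie in an interval of length $\ell$, then $p_0$ lies in that interval and $\mathrm{low}(\sigma)\le7\ell/2$.*

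*Proof.* By multilinearity, $p$ stays in the interval on $[-1,1]^H$. This applies in particular to $p_0=p(0)$.

The odd part $o=p_1+p_3$ satisfies $|o|\le\ell/2$ on $[-1,1]^H$. Since $3p_1(y)=8\,o(y/2)-o(y)$, we get $\|p_1\|_1=\max p_1\le3\ell/2$.

The even part $p_0+p_2$ stays in the interval. So, for sign vectors $y$ and $z$,
$$y^{\mathsf T}Mz=p_2\Big(\frac{y+z}2\Big)-p_2\Big(\frac{y-z}2\Big)\le\ell .$$
Fact 2 gives $\nu(M)\le2\ell$. □

**Theorem 2.** *Assume* NP ≠ coNP. *Let $7/8<\rho\le1$ and $0<\beta<\beta^*(\rho)$, so that $\kappa=7+(1-\beta)^3-7/\rho$ is positive. Let $0<\eta\le\kappa/25$.*

*For every bounding procedure there are $2\eta$-flat E3-formulas, with $n$ arbitrarily large and at most $20n/\eta^2$ clauses, in which no partial assignment of at most $\beta n$ variables is $\rho$-closed. Every $\rho$-tree for such a formula has more than $2^{\beta n}$ leaves.*

*Proof.* The last assertion follows from the previous one, since all the leaves have depth greater than $\beta n$.

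Put $\delta=1-\beta$. Suppose that there are a bounding procedure $B$ and an integer $n_1$ such that every $2\eta$-flat E3-formula with $n\ge n_1$ variables and at most $20n/\eta^2$ clauses has a $\rho$-closed partial assignment of at most $\beta n$ variables. We give a nondeterministic polynomial algorithm for unsatisfiability.

Given $\varphi$, compute the system $S$ of Theorem 1 and put $k=\max(D^2n_0^2,n_1)$. Guess a $k$-lift $S'$ of $S$. Let $F=F_{S'}$, which has $m=4Dn\le20n/\eta^2$ clauses. Guess a partial assignment $\sigma$, with set $H$ of free variables, an integer $t$ and a certificate. Accept if:

a) $Q_{S'}(\mathbf 1_H)\ge\delta^3-2\eta$;

b) $|p_0|+\mathrm{low}(\sigma)\le16\eta$;

c) $t\le m(7+2\eta)/(8\rho)$, and $B$ accepts $(F,\sigma,t)$ with this certificate.

All three tests take polynomial time.

Suppose that $\varphi$ is unsatisfiable. Take the lift given by Lemma 2, and a $\rho$-closed $\sigma$ with $|H|\ge\delta n$. Density gives a). Flatness and Lemma 3, with $\ell=4\eta$, give b). Flatness also gives $\mathrm{opt}(F)\le m(7+2\eta)/8$, so c) holds for some $t$ and some certificate. Hence some run accepts.

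Suppose now that $\varphi$ is satisfiable and that some run accepts. Give each copy the value of its variable in the assignment of Theorem 1 i). The resulting assignment $x$ violates at most a fraction $\eta$ of the equations of $S'$, whichever lift was guessed. Let $y$ be its restriction to $H$. The polynomial $p_3$ collects exactly the equations contained in $H$, so by a),
$$p_3(y)\ge Q_{S'}(\mathbf 1_H)-2\eta\ge\delta^3-4\eta .$$
By b), $p(y)\ge\delta^3-20\eta$. By c) and the soundness of $B$,
$$7+\delta^3-20\eta\;\le\;\frac{8\,\mathrm{opt}(F,\sigma)}m\;\le\;\frac{8t}m\;\le\;\frac7\rho+3\eta .$$
This gives $\kappa\le23\eta$, a contradiction.

So unsatisfiability is in NP, and NP = coNP. □

With $\alpha=7/8$, the exponent in [11, Theorem 5] is $8\rho-7$. Writing $\delta=1-\beta^*(\rho)\in[0,1]$, we have
$$8\rho-7=\frac{7(1+\delta+\delta^2)}{7+\delta^3}\,\beta^*(\rho)\le\frac{21}8\,\beta^*(\rho).$$
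Table 1 gives some values.

| $\rho$ | 0.9 | 0.95 | 0.99 | 0.999 | 1 |
|---|---|---|---|---|---|
| $8\rho-7$ | 0.2 | 0.6 | 0.92 | 0.992 | 1 |
| $\beta^*(\rho)$, rounded down | 0.080 | 0.283 | 0.586 | 0.808 | 1 |

Table 1: The depth used in [11] and the lower bound, as fractions of $n$.

Since the hard formulas are sparse, we also get a bound in terms of the number of clauses. This is the parameter used for approximate pruning in [11, Section 4].

**Corollary 1.** *Assume* NP ≠ coNP. *There is an absolute constant $c>0$ such that, for $0<\varepsilon\le1/8$ and every bounding procedure, there are arbitrarily large E3-formulas all of whose $(7/8+\varepsilon)$-trees have at least $2^{c\varepsilon^3m}$ leaves.*

*Proof.* Take $\rho=7/8+\varepsilon$ and $\beta=\varepsilon$. Then $\kappa\ge(8\rho-7)/\rho-3\varepsilon\ge5\varepsilon$, so Theorem 2 applies with $\eta=\varepsilon/5$. It gives more than $2^{\varepsilon n}$ leaves, with $n\ge\varepsilon^2m/500$. □

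## 5 Upper bounds

### 5.1 Attaining the cube root

With the notation of Section 4, put
$$\mathrm{ub}(\sigma)=p_0+\mathrm{low}(\sigma)+\|p_3\|_1 .$$
Then $p\le\mathrm{ub}(\sigma)$ on $\{\pm1\}^H$. So accepting $t=\lfloor m(7+\mathrm{ub}(\sigma))/8\rfloor$ on E3-formulas defines a bounding procedure $B_0$. The term $\|p_3\|_1$ is at most the fraction of clauses whose variables all lie in $H$. For a uniform set $H$ of $\lfloor\delta n\rfloor$ variables, this fraction has expectation at most $\delta^3$.

**Proposition 1.** *For $B_0$ and $0<\delta<1$, every $\eta$-flat E3-formula has a $7/(7+\delta^3+8\eta)$-tree with $2^{\lceil(1-\delta)n\rceil}$ leaves.*

*Proof.* Choose a set $H$ of $\lfloor\delta n\rfloor$ variables that contains at most $\delta^3m$ clauses, and branch on all the other variables. By Lemma 3, every leaf has $\mathrm{ub}(\sigma)\le8\eta+\delta^3$. Moreover $\mathrm{opt}(F)\ge7m/8$. □

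Hence, if NP ≠ coNP, $\beta^*(\rho)$ is the exact exponent of the number of leaves on $\eta$-flat formulas, in the limit $\eta\to0$. For ratios near 1, it is also the exact worst-case depth of the first cut over *all* E3-formulas.

**Proposition 2.** *There is $\delta_0>0$ such that, for $B_0$ and $0<\delta\le\delta_0$, every E3-formula has a $7/(7+\delta^3)$-closed partial assignment of $\lceil(1-\delta)n\rceil$ variables.*

*Proof.* Write $P=P_F$, and let $a\ge0$ be its maximum on $\{\pm1\}^n$. Let $x$ be an assignment minimizing $P$, and put $\Gamma=a-P(x)$. There are symmetric $j$-linear forms $T_j$ such that
$$P(x+z)-P(x)=T_1(z)+T_2(z,z)+T_3(z,z,z).$$
We have $|P-P(x)|\le\Gamma$ on $[-1,1]^n$. Interpolation along lines through the origin gives $|P-P(x)|=O(\Gamma)$ on $[-3,3]^n$. Separating the homogeneous parts by interpolation and then polarizing, we find an absolute constant $C$ such that $|T_j|\le C\Gamma$ whenever all arguments lie in $[-2,2]^n$.

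Let $q=\lfloor1/\delta\rfloor$, and draw uniformly $q$ disjoint sets $H_1,\dots,H_q$ of $\lfloor\delta n\rfloor$ variables. Let $\sigma_i$ be the restriction of $x$ to the complement of $H_i$. Let $\ell_i$ be the maximum of $P-P(x)$ over the extensions of $\sigma_i$. It is attained at some $x+z_i$, with $z_i\in[-2,2]^n$ supported on $H_i$. With independent uniform signs $s_i,s_i'$,
$$\sum_i\ell_i=T_1\Big(\sum z_i\Big)+\mathbb E\,T_2\Big(\sum s_iz_i,\sum s_iz_i\Big)+\mathbb E\,T_3\Big(\sum s_iz_i,\sum s_i'z_i,\sum s_is_i'z_i\Big)\le3C\Gamma .$$

By Lemma 3, $\mathrm{ub}(\sigma_i)$ is at most $P(x)+9\ell_i/2$ plus the fraction of clauses contained in $H_i$. Averaging over $i$ and over the sets, we find $\sigma$ with
$$\mathrm{ub}(\sigma)\le P(x)+\frac{27C}{2q}\,\Gamma+\delta^3\le a+\delta^3,$$
provided $\delta_0$ is small enough. Finally, $7+a+\delta^3\le(7+a)(7+\delta^3)/7$ and $\mathrm{opt}(F)=m(7+a)/8$. □

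### 5.2 Branching greedily

For ratio $1-\varepsilon$, the saving in the exponent of [11, Theorem 5] is linear in $\varepsilon$. A single tree can save $\Omega(\sqrt\varepsilon)$, for clauses of any length. The branching rule and its analysis are adapted from the exact algorithm of Chen and Santhanam for sparse instances [7]. We add an early stop.

At a node, delete the satisfied clauses and the false literals. Give a remaining clause with $\ell$ literals the weight $w_\ell$, where $w_0=w_1=0$, $w_2=2$ and $w_\ell=3$ for $\ell\ge3$. Let $\Phi$ be the total weight.

**Algorithm 1.** At a node with $\Phi>\varepsilon m$, branch on a free variable that minimizes the mean of $\Phi$ over the two children. At a node with $\Phi\le\varepsilon m$, stop, and set each free variable so as to satisfy as many remaining unit clauses as possible. Output the best assignment found. ■

**Theorem 3.** *For $0<\varepsilon<1$ and every formula, Algorithm 1 achieves ratio $1-\varepsilon$ in polynomial space. It builds a $(1-\varepsilon)$-tree with $O(2^{(1-\sqrt\varepsilon/14)n})$ leaves.*

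*Proof.* At a leaf, at most $\varepsilon m/2\le\varepsilon\,\mathrm{opt}(F)$ remaining clauses have two or more literals, and the others are handled optimally. Counting the former as satisfied gives a bound $t$ that exceeds the value found at the leaf by at most $\varepsilon\,\mathrm{opt}(F)$. This proves the ratio, and it shows that $t\le(1+\varepsilon)\,\mathrm{opt}(F)\le\mathrm{opt}(F)/(1-\varepsilon)$. A depth-first traversal uses polynomial space.

Consider a node with $k\ge4$ free variables. Giving a random value to one variable of a clause of length $\ell\ge2$ lowers its expected weight by $w_\ell-w_{\ell-1}/2$. One checks that $\ell(w_\ell-w_{\ell-1}/2)\ge2w_\ell$. Summing over clauses, the weights $\Phi_0,\Phi_1$ of the children have mean at most $(1-2/k)\Phi$. Each is at most $\Phi$. So, by convexity, for $h\ge1$,
$$\frac{\Phi_0^h+\Phi_1^h}2\le\Phi^h\,\frac{1+e^{-4h/k}}2\le\Phi^h\exp\Big(-\frac{2h}k+\frac{2h^2}{k^2}\Big).$$

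Let $h=\lfloor\sqrt\varepsilon\,n/14\rfloor$. If $h<3$, the bound $2^n$ suffices. Otherwise follow a uniform branch, ignoring the stopping rule, until $h$ variables are free. Since $\sum_{k=h+1}^n1/k\ge\ln(n/(2h))$ and $\sum_{k>h}1/k^2\le1/h$, the final weight satisfies
$$\mathbb E\,\Phi^h\le\big(3m\,e^2(2h/n)^2\big)^h\le(\varepsilon m/2)^h .$$
By Markov's inequality, at most $2^{n-2h}$ nodes of depth $n-h$ are developed further. Each has at most $2^h$ leaves below it. The tree therefore has at most $2\cdot2^{n-h}$ leaves. □

## 6 Discussion

Assume NP ≠ coNP. Then the best possible $(1-\varepsilon)$-trees for MAX SAT save in the exponent a fraction between $\sqrt\varepsilon/14$ and $(7\varepsilon/(1-\varepsilon))^{1/3}$. We have not closed this gap. By Propositions 1 and 2, a stronger lower bound for E3-formulas must use formulas that are not flat, and must cope with branches that can be cut early.

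Our count of leaves concerns $\rho$-trees only. It does not cover arguments that average over several trees, such as Algorithm 6 of [11], or calls to an unrestricted exact solver, as in its Algorithms 3, 7 and 8. Nor does it cover rules that discard a branch by comparing it with another. Such rules occur in the case analysis of [6], on which its Algorithms 2 and 5 rest.

The proof also applies to MIN SAT, the last problem considered in [11]. Here $\mathrm{opt}$ denotes a minimum and a bounding procedure certifies $\mathrm{opt}(F,\sigma)\ge t$. A node is $\rho$-closed, for $\rho\ge1$, if some $t\ge\mathrm{opt}(F)/\rho$ is certified.

Negate all right-hand sides of $S'$ before forming $F$, so that $x$ satisfies a fraction $(7-P_{S'}(x))/8$ of the clauses. In test c), require $t\ge m(7-2\eta)/(8\rho)$ instead. An unsatisfiable $\varphi$ is accepted as before. An accepting run on a satisfiable $\varphi$ would give
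$$\frac{7-2\eta}\rho\le7-\delta^3+20\eta,$$
which fails for small $\eta$ when $\delta^3>7(\rho-1)/\rho$. We obtain the following: *unless* NP = coNP, *for $1\le\rho<7/6$, $0<\beta<1-(7(\rho-1)/\rho)^{1/3}$ and every bounding procedure, there are arbitrarily large instances of MIN 3-SAT all of whose $\rho$-trees have more than $2^{\beta n}$ leaves.*
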